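# Estimability and well-posedness in generalized functions: a sharp converse for $L_2$-bounded models

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel density estimator converges at the root-n rate as a generalized function, so parameters that are continuous in the generalized density can be estimated. This paper proves a quantitative converse. The model is any class of distributions whose densities with respect to one probability measure, possibly singular, satisfy $\int p^2\le B$, where $B\ge 2$. The parameter is any map into a metric space.

If some estimator attains accuracy $r$ uniformly from $n$ i.i.d. observations, then a fixed family of $B^{O(n)}$ smooth test functions determines the parameter to within $6r$. Matching these moments attains that accuracy at effective sample size $O(n^2\log B)$. The data may be heterogeneous and dependent, provided that an exponential moment bound holds. Under that bound the order $n^2\log B$ is optimal in the worst case. In these models a polynomial rate is equivalent to Hölder continuity in a seminorm in which the kernel estimator has a root-n Gaussian limit.

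Among all densities bounded by $B$, the total variation distance to any hypothesis that can be tested at distance $\varepsilon$ from $n$ observations can be estimated within $\varepsilon+\eta$ from $O(n^2\eta^{-2}\log B)$ observations. A separate converse covers conditional means of bounded responses given a scalar regressor with an unknown continuous distribution.

## 1. Introduction

Every distribution $P$ on $\mathbb R^k$ has a generalized density. It is the functional
$$\psi\mapsto (P,\psi)=\int\psi\,dP$$
on the space $D(\mathbb R^k)$ of smooth functions with compact support. Zinde-Walsh (2013) showed that recovering this density is a well-posed problem, and that its kernel estimator has a root-n Gaussian limit. She proposed basing inference on suitably chosen test functions. The choice of these functions, and the treatment of heterogeneous and dependent samples, were left open.

How much of statistical estimation can be carried out in this way?

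A general estimator may exploit relations among many observations at once, while a test function sees one observation at a time. Something can be lost.

**Example.** *Let $x=(i,b)$, with $i$ uniform on $\{1,\dots,N\}$. Under $P_0$ the variable $b$ is an independent fair sign. Under $P_\theta$ it equals $\theta_i$, where $\theta\in\{-1,1\}^N$. A sample of size $O(\sqrt N)$ distinguishes $P_0$ from all the $P_\theta$: look for a repeated $i$ with opposite signs. For random $\theta$, however, each $(P_\theta-P_0,\psi)$ obeys the same exponential bound as the sampling error of $N$ observations. A method that uses only such bounds needs a sample of size at least $N$.*

The main result is that, for densities bounded in $L_2$, this squaring of the sample size is the worst that can happen. Any parameter that can be estimated from $n$ observations can be estimated, with six times the error, by matching a fixed set of moments at sample size $O(n^2\log B)$. Here $B$ bounds the squared $L_2$ norms. No smoothness, convexity or finite entropy is required of the model, and the parameter need not be linear. The estimator uses only an exponential bound for sample averages, and under this information the order $n^2\log B$ is sharp in $n$ and $B$ jointly.

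Le Cam and Schwartz (1960) characterized consistent estimability through functions of several observations. Dembo and Peres (1994) related consistent testing to the weak topology. These results give no rates. Rates are described by a modulus of continuity for linear functionals on convex classes (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Moment matching attains good rates for totally bounded classes of densities (Yatracos, 1985) and for certain linear inverse problems (Juditsky and Nemirovski, 2020).

The closest general result is in Feldman and Ghazi (2017). For densities bounded by $B$, their randomized algorithm approximates the expectation of a function of $n$ observations from about $B^n$ ordinary moments. Each moment is needed with absolute error of order $1/n$. By Hoeffding's inequality and a union bound, this corresponds to a sample of size $n^3\log B$. Theorem 1 below gives one nonrandom family for the whole model, and needs each moment only to the precision that $O(n)$ observations provide. This is what yields the optimal order.

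The sharp order also answers a question about specification tests. Chakraborty et al. (2022) asked how much harder it is to test that a distribution is close to a hypothesis ("tolerant testing") than to test that the hypothesis holds. On a finite sample space they proved an essentially quadratic bound for hypotheses that are invariant under relabelling of the points, and obtained partial results for others. Theorem 4 gives the quadratic bound for every hypothesis, at fixed accuracy and up to the logarithm of the number of points. A related transfer theorem for contaminated samples, with sample size of order $n^4\log^2B$ on $B$ points, is due to Blanc and Valiant (2025).

Section 2 states the converse. Section 3 gives the estimator and the matching lower bound, and Section 4 characterizes polynomial rates. Section 5 treats misspecification, and Section 6 conditional means.

## 2. Estimable parameters as solutions to a well-posed problem

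Let $\mathcal P$ be a class of distributions on $\mathbb R^k$.

**Assumption 1 (model).** *There are a Borel probability measure $\lambda$ and a number $B\ge2$ such that every $P\in\mathcal P$ has a density $p$ with respect to $\lambda$, and $\int p^2d\lambda\le B$.*

The measure $\lambda$ may be singular or discrete. For example, the assumption holds for all distributions on a given set of $B$ points. It also holds for all conditional distributions of a response with $B$ values, given regressors of any dimension with any fixed distribution.

A parameter is a map $T$ from $\mathcal P$ into a space with metric $d$. It is called **$(n,r)$-estimable** if some estimator $\hat T$, possibly randomized and based on $n$ i.i.d. observations, satisfies
$$\Pr\nolimits_P\{d(\hat T,T(P))\le r\}\ge 2/3\qquad\text{for all }P\in\mathcal P .$$

A function $\psi$ with $|\psi|\le1$ is said to **separate $P$ from $Q$ at level $\delta$** if
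$$G(P,Q;\psi):=(P-Q,\psi)-(P+Q,\psi^2)\ \ge\ \delta. \tag{1}$$
The quadratic term studentizes the moment. Indeed, (1) implies
$$(P-Q,\psi)\ge 2\sqrt{\delta\,(P+Q,\psi^2)},$$
so a sample average of $O(1/\delta)$ observations detects the difference. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1.** *Suppose that Assumption 1 holds and $T$ is $(n,r)$-estimable. There is a finite family $\Psi\subset D(\mathbb R^k)$ of functions bounded by $1$, with*
$$\log|\Psi|\le Cn\log B,$$
*that has the following property. Whenever $P,Q\in\mathcal P$ and $d(T(P),T(Q))>6r$, some $\psi\in\Psi$ separates $P$ from $Q$ at level $1/(1000n)$.*

Proof. See Appendix.

The test functions are smoothed sensitivity curves. They record how the estimator, averaged over subsamples, responds to one additional observation. That such averaging stabilizes a procedure is familiar from bagging (Bühlmann and Yu, 2002; Soloff, Barber and Willett, 2024). Here it makes the variance of the curve of order $1/n$, while the curve is indexed by only $2n+1$ points.

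**Remark 1.** The order of the level is optimal. Pointwise maximization gives
$$G(P,Q;\psi)\le\int \frac{(p-q)^2}{4(p+q)}\,d\lambda .$$
The right side is comparable to the squared Hellinger distance. It is of order $1/n$ for two distributions that need $n$ observations to be told apart.

## 3. Kernel estimators for heterogeneous and dependent observations

Let $\hat P$ be the empirical distribution of observations $x_1,\dots,x_M$.

**Assumption 2 (sampling).** *For every bounded measurable $\psi$,*
$$E\exp\{N(\hat P,\psi)\}\le (P,e^{\psi})^N. \tag{2}$$

The number $N$ is the effective sample size. For an i.i.d. sample, (2) is an equality with $N=M$.

More generally, suppose that the observations can be divided into $\chi$ groups, each consisting of independent variables. The groups need not be known, and the dependence between them is unrestricted. Let $P$ be the average of the marginal distributions $P_i$. Hölder's inequality, used as in Janson (2004), and the inequality of arithmetic and geometric means give
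$$E\exp\Big\{\chi^{-1}\sum_i\psi(x_i)\Big\}\le\prod_i(P_i,e^\psi)^{1/\chi}\le(P,e^\psi)^{M/\chi}. \tag{3}$$
Thus (2) holds with $N=M/\chi$. This covers independent heterogeneous data, $m$-dependent sequences and multiway clustering. Only the average $P$ has to belong to the model.

Let $K$ be a bounded kernel with compact support and integral one. The kernel density estimator acts on test functions by
$$(\hat f,\psi)=\frac1M\sum_{i=1}^M\int K(w)\,\psi(x_i-hw)\,dw .$$
Take $\Psi$ from Theorem 1 and put $\delta=1/(4000n)$. The family is finite and smooth, so there is $h_0>0$ such that $|(\hat f-\hat P,\psi)|\le\delta$ for all $h\le h_0$, all $\psi\in\Psi$ and all samples. Define
$$S=\big\{Q\in\mathcal P:\ |(\hat f-Q,\psi)|<(Q,\psi^2)+2\delta\ \text{ for all }\psi\in\Psi\big\}.$$

**Theorem 2.** *(a) Suppose that Assumption 1 holds, $T$ is $(n,r)$-estimable and $h\le h_0$. Then $T(S)$ has diameter at most $6r$ for every sample. If Assumption 2 holds for some $P\in\mathcal P$, and*
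$$N\ge Cn\{n\log B+\log(1/\alpha)\},\qquad 0<\alpha<1,$$
*then $P\in S$ with probability at least $1-\alpha$.*

*(b) Let $n\ge2$ and $J\ge1$ be integers with $N=\lfloor Jn(n-1)/12\rfloor\ge1$. There are a model satisfying Assumption 1 with $B=2^J$, and an $(n,0)$-estimable parameter with values in $\{0,1\}$, for which the following holds. Every estimator errs by at least $1/2$, with probability at least $1/2$, under some member of the model and some sampling scheme that satisfies Assumption 2 with this $N$.*

Proof.

(a) If $Q,Q'\in S$, then $G(Q,Q';\psi)<4\delta=1/(1000n)$ for every $\psi\in\Psi$. Theorem 1 then bounds the diameter.

Since $e^v\le1+v+v^2$ for $|v|\le1$, Markov's inequality and (2) give
$$\Pr\{\pm(\hat P-P,\psi)\ge(P,\psi^2)+\delta\}\le e^{-N\delta}.$$
Hence
$$\Pr\{P\notin S\}\le2|\Psi|e^{-N\delta}, \tag{4}$$
which is at most $\alpha$ for the stated $N$.

(b) An observation is $(i_j,b_j)_{j\le J}$, where the $i_j$ are independent and uniform on $\{1,\dots,N\}$. Under $P_0$ the $b_j$ are independent fair signs, independent of the indices. Under $P_\theta$, for $\theta\in\{-1,1\}^{J\times N}$, set $b_j=\theta_{j,i_j}$. Assumption 1 holds with $\lambda=P_0$ and $B=2^J$. Put $T(P_0)=0$ and $T(P_\theta)=1$.

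Say that two observations conflict in coordinate $j$ if they have the same index and opposite signs there. Under $P_\theta$ there are no conflicts. In an i.i.d. sample from $P_0$, the $J\binom n2$ possible conflicts are pairwise independent events of probability $1/(2N)$. Their expected number is at least $3$. By Chebyshev's inequality, none occurs with probability at most $1/3$. So $T$ is $(n,0)$-estimable.

Now let the data list each of the $N^J$ support points of $P_\theta$ once. For fixed $\theta$ we have $\hat P=P_\theta$, and (2) holds for $P_\theta$ by Jensen's inequality.

If instead $\theta$ is uniformly distributed, the average marginal distribution is $P_0$. Group the index vectors into the $N^{J-1}$ classes $\{i+(l,\dots,l)\bmod N:\ l\le N\}$. Observations in one class involve distinct entries of $\theta$ and are independent. By (3), condition (2) holds for $P_0$.

Suppose that an estimator is within less than $1/2$ of $1$, with probability above $1/2$, for every fixed $\theta$. It then has the same property for random $\theta$, where the true value is $0$. $\blacksquare$

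An estimator is obtained by evaluating $T$ at any element of $S$. For a measurable choice, fix a countable subset of $\mathcal P$ that is dense for the finitely many moments involved, and take its first element in $S$.

**Remark 2.** Part (b) and (4) show that any family with the property in Theorem 1 must have $\log(6|\Psi|)\ge N/(4000n)$ in this example. The order $n\log B$ in Theorem 1 is therefore optimal. Letting $J$ grow with $n$ fixed shows that Assumption 1 cannot simply be dropped.

## 4. Polynomial rates and the Gaussian limit process

A sequence $\psi_i\in D(\mathbb R^k)$ with $\sup_x|\psi_i(x)|\to0$ defines the seminorm
$$\|g\|=\sup_i|(g,\psi_i)|.$$
Call it a **root-n seminorm** if there are bandwidths $h_N$ such that two conditions hold for i.i.d. samples of size $N$ from every distribution $P$ on $\mathbb R^k$:

- $\sqrt N\,E\|\hat f-P\|$ is bounded uniformly in $P$ and $N$.
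- The sequence $\big(\sqrt N(\hat f-P,\psi_i)\big)_{i\ge1}$ converges in distribution, in the space $c_0$ of null sequences, to a centered Gaussian element with covariances $\operatorname{cov}_P(\psi_i,\psi_j)$.

This is the limit process of Zinde-Walsh (2013, Theorem 2), with convergence now required in norm.

**Theorem 3.** *Under Assumption 1 the following are equivalent.*

*(i) For some $a,A>0$, the parameter $T$ is $(n,An^{-a})$-estimable for every $n$.*

*(ii) For some root-n seminorm and some $b,A'>0$,*
$$d(T(P),T(Q))\le A'\|P-Q\|^b\qquad\text{for all }P,Q\in\mathcal P.$$

*Statement (i) implies (ii) for every $b<2a/3$, and (ii) implies (i) with $a=b/2$.*

Proof.

Assume (i). For $j\ge1$ let $\Psi_j$ be the family of Theorem 1 for $n=2^j$. List the functions $j^{-2}2^{-j/2}\psi$, $\psi\in\Psi_j$, in successive blocks. For every distribution $P$, Hoeffding's maximal inequality gives
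$$E\max_{\psi\in\Psi_j}\sqrt N\,|(\hat P-P,\psi)|\le\sqrt{2\log(2|\Psi_j|)}\le C2^{j/2}\sqrt{\log B}.$$
The blocks with $j>J$ thus contribute at most $C\sqrt{\log B}\sum_{j>J}j^{-2}$ to $\sqrt N E\|\hat P-P\|$. This gives the uniform bound and tightness in $c_0$. The finite-dimensional central limit theorem identifies the limit.

The listed functions are uniformly continuous and tend to zero uniformly. We can therefore choose $h_N$ so that $\|\hat f-\hat P\|\le1/N$ for all samples, and the seminorm is root-n.

If $\|P-Q\|<j^{-2}2^{-3j/2}/1000$, then no member of $\Psi_j$ separates $P$ from $Q$ at level $2^{-j}/1000$. Hence $d(T(P),T(Q))\le6A2^{-aj}$. The range of $T$ is bounded, because the proof of Theorem 1 gives it a finite net. These two facts imply (ii) for every $b<2a/3$.

Conversely, assume (ii). Choose $\hat Q\in\mathcal P$ that minimizes $\|\hat f-Q\|$ to within $N^{-1/2}$. Then $\|\hat Q-P\|\le2\|\hat f-P\|+N^{-1/2}$, and Markov's inequality gives (i). $\blacksquare$

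A seminorm does not studentize the moments, so the exponents here are weaker than those in Theorem 2.

## 5. Specification tests and the degree of misspecification

Let $\mathcal P_B$ be the class of all distributions with density at most $B$ with respect to $\lambda$, where $B\ge2$. Let $\mathcal C\subset\mathcal P_B$ be any nonempty null hypothesis. The degree of misspecification is
$$\Delta(P)=\inf_{Q\in\mathcal C}\operatorname{TV}(P,Q),\qquad \operatorname{TV}(P,Q)=\int(p-q)_+\,d\lambda .$$
A specification test only has to distinguish $P\in\mathcal C$ from $\Delta(P)>\varepsilon$. It may reject with probability one at every larger distance, and so appears to carry no information about that distance.

**Theorem 4.** *Suppose that a test based on $n$ i.i.d. observations rejects with probability at most $1/3$ on $\mathcal C$, and with probability at least $2/3$ at every $P\in\mathcal P_B$ with $\Delta(P)>\varepsilon$. Then for every $0<\eta<1$ the parameter $\Delta$ is $(N,\varepsilon+\eta)$-estimable on $\mathcal P_B$, provided that*
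$$N\ge C\,n^2\eta^{-2}\log B .$$

Proof. See Appendix.

**Corollary.** *Consider all distributions on a set of $B\ge2$ points. If a hypothesis can be tested at distance $\varepsilon$ from $n$ observations, then the distance to it can be estimated within $\varepsilon+\eta$ from $O(n^2\eta^{-2}\log B)$ observations.*

Proof. Take $\lambda$ uniform, so that $\mathcal P_B$ contains every distribution on the set. $\blacksquare$

The exponent of $n$ cannot be lowered. For fixed $\varepsilon$, uniformity on $B$ points can be tested from $O(\sqrt B)$ observations (Paninski, 2008). Estimating the distance to uniformity with a small fixed error requires a sample of order $B/\log B$ (Valiant and Valiant, 2011).

## 6. Conditional means with an unknown conditioning distribution

If the distribution of the regressor is unknown and possibly singular, Assumption 1 fails. For a scalar regressor a converse still holds. In this case one space serves all parameters, namely the space used by Zinde-Walsh (2013).

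Let $y\in[0,1]$, and let $x$ be scalar with continuous distribution function $F_x$. Write the conditional mean on the probability scale:
$$m(u)=E\{y\mid F_x(x)=u\},\qquad 0<u<1 .$$
Let $\mathcal M$ be any class of measurable functions from $(0,1)$ to $[0,1]$. The model consists of all joint distributions with continuous $F_x$ and $m\in\mathcal M$. The parameter $T$ is any function of $m$ with values in a metric space. Put
$$\|m\|_*=\sup_u\Big|\int_0^um(v)\,dv\Big|,$$
$$\omega(\delta)=\sup\{d(T(m),T(m')):\ m,m'\in\mathcal M,\ \|m-m'\|_*\le\delta\}.$$
For functions with values in $[0,1]$, convergence in $\|\cdot\|_*$ is the same as convergence as generalized functions on $D(0,1)$.

**Theorem 5.** *In this model $T$ is $(n,\omega(Cn^{-1/2}))$-estimable for every $n$. Conversely, if $T$ is $(n,r)$-estimable, then $\omega(1/(7n^2))\le2r$.*

Proof. See Appendix.

Thus uniform accuracy tending to zero is attainable exactly when $T$ is uniformly continuous in $\|\cdot\|_*$. A polynomial rate is attainable exactly when $\omega$ vanishes at a polynomial rate. The exponents in this theorem are not claimed to be sharp.

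## 7. Conclusion and further questions

For models bounded in $L_2$, well-posedness relative to test functions is necessary for uniform estimation. Restricting attention to moments costs at most a squaring of the sample size, times $\log B$. In return the estimator remains valid under any dependence and heterogeneity that satisfy (2).

The families in Theorem 1 are exponentially large, and no claim is made about computation. The lower bound concerns the worst case, and for many parameters the loss is much smaller. It would be useful to know whether test functions of $j$ observations, estimated by U-statistics, reduce the exponent $2$ to $1+1/j$.

## 8. Appendix

Three standard results are used.

- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Chapters 4 and 6). Let $V_1,\dots,V_L$ be i.i.d. in a separable Hilbert space, with $\|V_i\|\le v$, and let $H$ be Lipschitz. Then
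$$E\sup_{\|w\|\le\rho}\Big[EH(\langle w,V_1\rangle)-\frac1L\sum_iH(\langle w,V_i\rangle)\Big]\le \frac{2\operatorname{Lip}(H)\,\rho v}{\sqrt L}. \tag{5}$$
- **The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of $N$ i.i.d. real variables has uniform error greater than $s$ with probability at most $2e^{-2Ns^2}$.
- **The minimax theorem** (Sion, 1958). Minimum and supremum may be interchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine and continuous on a convex set in its second.

**Lemma.** *Let $B\ge2$ and let $\phi:(\mathbb R^k)^n\to[0,1]$ be measurable. There is a family $\Psi_\phi\subset D(\mathbb R^k)$ of functions bounded by $1$, with $\log|\Psi_\phi|\le Cn\log B$, that has the following property. If $P,Q$ have densities with $\int p^2d\lambda\le B$ and $\int q^2d\lambda\le B$, and*
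$$(P^n,\phi)-(Q^n,\phi)\ge1/3, \tag{6}$$
*then some member of $\Psi_\phi$ separates $P$ from $Q$ at level $1/(1000n)$.*

Proof.

Averaging over permutations, we may assume that $\phi$ is symmetric.

*Step 1: sensitivity curves have small variance.* For $z=(z_0,z_1,\dots,z_{2n})$ define
$$\phi_z(x)=\binom{2n}{n-1}^{-1}\sum_{I}\phi(x,z_I),\qquad \xi_z(x)=\phi_z(x)-\phi_z(z_0).$$
The sum runs over the subsets $I$ of $\{1,\dots,2n\}$ with $n-1$ elements. Clearly $|\xi_z|\le1$. We claim that if the $z_i$ are i.i.d. from a distribution $R$, then
$$E(R,\xi_z^2)\le\frac1{2n}. \tag{7}$$

Write the orthogonal decomposition of Hoeffding (1948) under $R$ as
$$\phi=\sum_{A\subset\{1,\dots,n\}}h_{|A|}(x_A).$$
Each $h_j$, $j\ge1$, is symmetric and integrates to zero in each argument. With $v_j=Eh_j^2$,
$$\sum_{j\ge1}\binom njv_j=\operatorname{var}\phi\le\frac14 .$$
A given set of $j\le n-1$ indices is contained in a fraction
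$$\rho_j=\binom{n-1}j\Big/\binom{2n}j\le2^{-j}$$
of the sets $I$. Therefore
$$\phi_z(x)-(R,\phi_z)=\sum_{A\subset\{1,\dots,2n\},\ |A|\le n-1}\rho_{|A|}\,h_{|A|+1}(x,z_A).$$
The terms are orthogonal, and $(j+1)2^{-j}\le1$. Hence
$$E\operatorname{var}_R\phi_z=\sum_{j=0}^{n-1}\binom{2n}j\rho_j^2v_{j+1}=\sum_{j=0}^{n-1}\frac{(j+1)\rho_j}{n}\binom n{j+1}v_{j+1}\le\frac1{4n}.$$
The left side of (7) is twice this quantity.

*Step 2: a random curve separates a given pair.* Let $P,Q$ satisfy (6). Put
$$R_t=tP+(1-t)Q,\qquad u(t)=(R_t^n,\phi),\qquad s=\min(t,1-t).$$
By symmetry of $\phi$, and because $P-Q$ has total mass zero,
$$u'(t)=n\,E(P-Q,\xi_z),\qquad z\sim R_t^{2n+1}.$$
In particular $u'\le n$, since $0\le\phi_z\le1$.

We have $\int_0^1u'\,dt\ge1/3$ and $\int_0^1s^{-1/2}dt<3$. So there is $t\in(0,1)$ with $u'(t)\ge1/(9\sqrt s)$. For this $t$ it follows that $\sqrt s\ge1/(9n)$.

Let $a=\beta\sqrt s/9$ with $1/2\le\beta\le1$. From (7) and $P+Q\le R_t/s$,
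$$E\,G(P,Q;a\xi_z)\ \ge\ \frac{au'(t)}n-\frac{a^2}{2ns}\ \ge\ \frac{\beta-\beta^2/2}{81n}\ \ge\ \gamma:=\frac1{216n}.$$
Always $G\le1/2$, because $\pm v-v^2\le1/4$. The event $\{G(P,Q;a\xi_z)\ge\gamma/2\}$ therefore has $R_t^{2n+1}$-probability at least $\gamma$. The density of $R_t$ has squared $L_2(\lambda)$ norm at most $B$. By the Cauchy–Schwarz inequality, the event has $\lambda^{2n+1}$-probability at least $\gamma^2B^{-2n-1}$.

The admissible values of $a$ fill an interval of length $\sqrt s/18\ge\gamma$. Now draw $a$ uniformly from $[0,1]$ and, independently, $z$ from $\lambda^{2n+1}$. The law of $\psi=a\xi_z$ does not depend on $P$ or $Q$, and for every pair satisfying (6),
$$\Pr\{G(P,Q;\psi)\ge\gamma/2\}\ge\pi:=\gamma^3B^{-2n-1}. \tag{8}$$

*Step 3: one finite list separates all pairs.* Let $\psi_1,\dots,\psi_L$ be independent copies of $\psi$. In the Hilbert space $L_2(\lambda)\times L_2(\lambda)$,
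$$G(P,Q;\psi_i)=\langle(p,q),V_i\rangle,\qquad V_i=(\psi_i-\psi_i^2,\,-\psi_i-\psi_i^2).$$
Here $\|(p,q)\|\le\sqrt{2B}$ and $\|V_i\|\le2$.

Let $H$ equal $0$ below $\gamma/4$, equal $1$ above $\gamma/2$, and be linear in between. The right side of (5) is then $16\sqrt{2B}/(\gamma\sqrt L)$. It is smaller than $\pi$ for
$$L=\lfloor512\,\gamma^{-8}B^{4n+3}\rfloor+1,$$
and $\log L\le Cn\log B$.

Fix a realization for which the supremum in (5) is smaller than $\pi$. By (8), every pair satisfying (6) has $H(G(P,Q;\psi_i))>0$ for some $i$. For that $i$, $G(P,Q;\psi_i)>1/(864n)$.

*Step 4: smoothing.* Each $\psi_i$ can be approximated in $L_2(\lambda)$ by functions $\tilde\psi_i\in D(\mathbb R^k)$ bounded by $1$. The replacement changes $G$ by at most $6\sqrt B\,\|\psi_i-\tilde\psi_i\|_{L_2(\lambda)}$, uniformly over the pairs. A sufficiently close approximation preserves the level $1/(1000n)$. $\blacksquare$

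**Proof of Theorem 1.**

Suppose that $t_1,\dots,t_m\in T(\mathcal P)$ are pairwise more than $2r$ apart. The events $\{d(\hat T,t_i)\le r\}$ are disjoint. By the Cauchy–Schwarz inequality, each has probability at least $\frac49B^{-n}$ when the sample is drawn from $\lambda$. Thus $m\le\frac94B^n$. Take a maximal such collection, so that every value of $T$ is within $2r$ of some $t_i$.

Let $\phi_i$ be the conditional probability, given the sample, that $d(\hat T,t_i)\le3r$. Put $\Psi=\bigcup_i\Psi_{\phi_i}$. Then $\log|\Psi|\le Cn\log B$.

If $d(T(P),T(Q))>6r$, choose $i$ with $d(T(P),t_i)\le2r$. Then $d(T(Q),t_i)>4r$. It follows that $(P^n,\phi_i)\ge2/3$ and $(Q^n,\phi_i)\le1/3$, and the Lemma applies. $\blacksquare$

**Proof of Theorem 4.**

It is enough to obtain accuracy $\varepsilon+3\eta$. Let $\phi$ be the rejection probability of the test. Put $\Psi=\Psi_\phi$ and $\Lambda=\log(8|\Psi|)$.

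*Step 1: the estimator.* For $\ell\ge1$ let $\mathcal A_\ell$ be the class of sets
$$\Big\{x:\ \frac1\ell\sum_{i=1}^\ell\psi_i(x)>s\Big\},\qquad \psi_1,\dots,\psi_\ell\in\Psi,\quad s\in\mathbb R.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\sup_{A\in\mathcal A_\ell}|\hat P(A)-P(A)|\le\sqrt{\ell\Lambda/N}\qquad\text{for all }\ell,$$
except on an event of probability at most $\sum_{\ell\ge1}2|\Psi|^\ell e^{-2\ell\Lambda}<1/3$.

Fix a countable subset of $\mathcal P_B$ that is dense in total variation. Let $P'$ be its first element that satisfies these inequalities, in place of $P$, with the right sides doubled. Outside the exceptional event such an element exists, and
$$\sup_{A\in\mathcal A_\ell}|P'(A)-P(A)|\le3\sqrt{\ell\Lambda/N}\qquad\text{for all }\ell. \tag{9}$$
The estimator is $\Delta(P')$. Condition (9) is symmetric in $P$ and $P'$, so it suffices to show that it implies
$$\Delta(P')\le\Delta(P)+\varepsilon+3\eta .$$

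*Step 2: a dual formula.* Define
$$\mathcal B(P,t)=\{Q\in\mathcal P_B:\operatorname{TV}(P,Q)\le t\},\qquad c_{a,\sigma}(v)=\min\{(v-a)_+,\sigma\}.$$
For bounded measurable $g$,
$$\min_{Q\in\mathcal B(P,t)}(Q,g)=\sup_{a\in\mathbb R,\ \sigma\ge0}\big\{a-\sigma t+(P,c_{a,\sigma}(g))-B(\lambda,(a-g)_+)\big\}. \tag{10}$$
To see this, apply the minimax theorem to the Lagrangian
$$a-\sigma t+\int\{q(g-a)+\sigma(p-q)_+\}\,d\lambda$$
on the weakly compact set $\{0\le q\le B\}\subset L_2(\lambda)$. The integrand is minimized at $q=B$ where $g<a$, at $q=p$ where $a\le g\le a+\sigma$, and at $q=0$ elsewhere. This gives (10).

*Step 3: comparison of the dual expressions.* Let $\nu$ be a probability distribution on $\Psi$, and put
$$g_\pm=\int(\psi\pm\psi^2)\,d\nu(\psi).$$
We use Maurey's sampling argument with a margin, as in Schapire et al. (1998). Let $\bar\psi$ be the average of $\ell$ independent draws from $\nu$. At every $x$, the inequality $e^v\le1+v+v^2$ gives
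$$Ee^{\ell(\bar\psi-g_+)}\le1,\qquad Ee^{\ell(g_--\bar\psi)}\le1 .$$
Since $v_+\le e^{\ell v}/\ell$, it follows that
$$E(\bar\psi-g_+)_+\le1/\ell,\qquad E(g_--\bar\psi)_+\le1/\ell. \tag{11}$$

Fix $a$ and $\sigma>0$, write $c=c_{a,\sigma}$, and take $\ell=\lceil1/(\eta\sigma)\rceil$. Then $\min(\sigma,2)^2\ell\le3\sigma/\eta$. By (9) and $|\bar\psi|\le1$,
$$\begin{aligned}(P'-P,c(\bar\psi))&=\int_a^{a+\sigma}(P'-P)\{\bar\psi>s\}\,ds\\&\le3\min(\sigma,2)\sqrt{\frac{\ell\Lambda}N}\le\sqrt{\frac{27\sigma\Lambda}{\eta N}}\le\eta\sigma+\frac{7\Lambda}{\eta^2N}.\end{aligned}$$
The function $c$ is nondecreasing and $1$-Lipschitz. Taking expectations and using (11), we obtain
$$(P',c(g_-))\le(P,c(g_+))+3\eta\sigma+\frac{7\Lambda}{\eta^2N}.$$
This also holds, trivially, for $\sigma=0$. Since $g_-\le g_+$, formula (10) yields, for every $t\ge0$,
$$\min_{Q'\in\mathcal B(P',\,t+3\eta)}(Q',g_-)\ \le\ \min_{Q\in\mathcal B(P,t)}(Q,g_+)+\frac{7\Lambda}{\eta^2N}. \tag{12}$$

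*Step 4: conclusion.* Fix $Q\in\mathcal C$ and let $t=\operatorname{TV}(P,Q)$. Note that
$$(Q',g_-)-(Q,g_+)=\int G(Q',Q;\psi)\,d\nu(\psi).$$
Inequality (12) holds for every $\nu$. By the minimax theorem there is a single $Q'\in\mathcal B(P',t+3\eta)$ with
$$\max_{\psi\in\Psi}G(Q',Q;\psi)\le\frac{7\Lambda}{\eta^2N}.$$
For the stated $N$ the right side is smaller than $1/(1000n)$. By the Lemma,
$$(Q'^n,\phi)<(Q^n,\phi)+1/3\le2/3 .$$
The power requirement then forces $\Delta(Q')\le\varepsilon$. Hence $\Delta(P')\le t+3\eta+\varepsilon$. Take the infimum over $Q\in\mathcal C$. $\blacksquare$

**Proof of Theorem 5.**

Put $u_i=F_x(x_i)$. The functions $y\,1\{u\le v\}$, indexed by $v$, form a bounded Vapnik–Chervonenkis class. So $n^{-1}\sum_i y_i1\{u_i\le v\}$ estimates $\int_0^vm$ with expected uniform error at most $Cn^{-1/2}$.

Replace $u_i$ by the rank of $x_i$ divided by $n$. This changes the statistic by at most $1/n$ plus the uniform error of the empirical distribution function of the $u_i$. Choose $\hat m\in\mathcal M$ whose integral is uniformly closest to the resulting statistic, to within $n^{-1/2}$. Then $\|\hat m-m\|_*\le Cn^{-1/2}$ with probability at least $2/3$, which proves the first assertion.

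For the converse, let $d(T(m),T(m'))>2r$ and take $y$ binary. The estimator provides a symmetric test $\phi$ whose expectation is at least $2/3$ under $m$ and at most $1/3$ under $m'$, for every continuous $F_x$. Let $Y\in\{0,1\}^n$ list the responses in increasing order of the regressors. Its law does not depend on $F_x$.

We first reduce the test to a function of $Y$ by a Ramsey argument, as in Diakonikolas, Kane and Nikishkin (2015). For positive integers $a_1<\dots<a_n$, let $\bar\phi(a,y)$ be the mean of $\phi$ at the points $(a_i+v_i,y_i)$, where the $v_i$ are independent and uniform on $(0,1)$. By Ramsey's theorem, for every $J\ge n$ there are a set of $J$ integers and a function $\phi_J:\{0,1\}^n\to[0,1]$ such that
$$|\bar\phi(a,y)-\phi_J(y)|\le1/J$$
for all $y$ and all increasing $n$-tuples $a$ from that set. Let $x$ be uniform on the union of the corresponding unit intervals.

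Let $m_J$ be the average of $m$ over each of $J$ equal cells of $(0,1)$. Replacing $m$ by $m_J$ changes the law of the sample by at most $n\int|m-m_J|$ in total variation, and this tends to zero. Under $m_J$ the fractional parts of the regressors are independent of their integer parts and of the responses. Two integer parts coincide with probability at most $n^2/J$. Therefore
$$E_m\phi-E_m\phi_J(Y)\to0\qquad\text{as }J\to\infty,$$
and the same holds for $m'$. The laws of $Y$ under $m$ and $m'$ are thus at total variation distance at least $1/3$.

We now bound that distance from above, by a counting argument of the kind used for limits of words (Hàn, Kiwi and Pavez-Signé, 2021). Let $\varphi:\{0,1\}^n\to[0,1]$ and $m_t=tm+(1-t)m'$. Then
$$\frac d{dt}E_{m_t}\varphi(Y)=n\,E\int_0^1(m-m')(v)\,g(v)\,dv .$$
Here the expectation is over $n-1$ observations drawn under $m_t$, and $g(v)$ is the difference in $\varphi$ between inserting the responses $1$ and $0$ at position $v$.

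The function $g$ is bounded by $1$ and is constant on each of at most $n$ intervals. The derivative is therefore at most $2n^2\|m-m'\|_*$ in absolute value. It follows that $\|m-m'\|_*\ge1/(6n^2)$, which proves the converse. $\blacksquare$
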